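# Half weight for the tested edges: exact asymptotic power of mesoscale tests in low-rank Gaussian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A mesoscale test asks whether two samples of networks differ in mean on a prespecified set of node pairs, and must keep its level whatever happens elsewhere. MacDonald, Levina and Zhu learn the direction of such a test with the tested edges held out. We ask what weight those edges should receive instead, and find that the answer is one half. We consider directed Gaussian networks with known variance, and alternatives whose mean difference has low rank and singular values well above the noise. Our test correlates the tested edges with a low-rank fit in which they count half as much as the other edges. Its size is exact for arbitrary means outside the set. Its power is governed by an explicit number of effective degrees of freedom, computed from the eigenvalues of a leverage operator. When this number diverges, or the eigenvalues are uniformly small, we find the limiting power and show that no valid test has larger worst-case power near a low-rank null. Held-out projection tests generally fall short. For some rectangles they need at least $\sqrt2$ times as many networks, however the projection and its dimension are chosen.

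## 1 Introduction

When networks are observed on a common node set in two groups of subjects, the comparison of interest often concerns only some of the connections, such as those between two brain systems. MacDonald, Levina and Zhu (2024), henceforth MLZ, call this *mesoscale* testing. They require a test on a set $\mathcal S$ of node pairs to be valid for any means on the complement $-\mathcal S$, and to gain power from the complement when the mean difference has low rank. They achieve this with a split: the edges in $-\mathcal S$ choose a projection, and the edges in $\mathcal S$ are tested after projecting.

The split gives the tested edges weight zero in the learning step, but validity does not require this. Under the null, the observed differences on $\mathcal S$ are pure noise, independent of all other edges. Any statistic can therefore be calibrated exactly by conditioning on $-\mathcal S$. How much weight should the tested edges have in choosing the direction of their own test?

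We answer this question for Gaussian edges with known variance. We fit the low-rank model with weight $w$ on $\mathcal S$ and weight one elsewhere, and correlate the fit with the data on $\mathcal S$. Under a signal strength condition and a condition ensuring a normal limit (Assumptions 1 and 2), the power is asymptotically
$$
\Phi\Big(\frac{\psi}{\sqrt{\psi+2\nu_w}}-z_\alpha\Big).
$$
Here $\psi$ is the total non-centrality on $\mathcal S$, and $\nu_w$ is an explicit number of effective degrees of freedom. For every hypothesis set and every low-rank difference, $\nu_w$ is minimized at $w=1/2$.

Our main result is that, under the same assumptions, this choice is asymptotically minimax near a low-rank null among *all* valid tests, including the constant. The proof divides the available information into a part that is linear in the tested edges and a part that is quadratic. A held-out projection test can collect only one of the two, while the half-weight test collects both.

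Several lines of work are related. Optimal rates for global two-sample network testing were obtained by Ghoshdastidar et al. (2020) and Jin et al. (2025), and for detecting a low-rank matrix by Carpentier and Nickl (2015). In these problems there is no complement to borrow from. Xia and Yuan (2021) and Ma et al. (2023) test linear forms of a low-rank matrix, with validity resting on the low-rank model. MLZ compare their test with an oracle projection test when the projections can be estimated accurately. Our results include the regime in which the direction of the signal on $\mathcal S$ cannot be estimated consistently.

The closest ideas appear in the tests with indirect information of Hoff (2022) and McCormack and Hoff (2022). These keep an exact level and maximize average power under a prior fitted to other groups. The conditional likelihood ratio in our lower bound is a statistic of their type. Our contribution is to identify the least favorable prior and to attain its power throughout the class of alternatives. Kania et al. (2026) derive rates for testing a Gaussian mean with predictions of unknown accuracy. Obtaining sharp constants from Gaussian priors and weighted quadratic statistics follows Ermakov (1991) and Ingster and Suslina (2003).

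Section 2 defines the effective degrees of freedom and the test. Section 3 states the guarantees, Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Weighted mesoscale testing

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $\|\cdot\|$ for the corresponding Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For a subspace or a matrix of basis vectors $U$, $P_U$ is the orthogonal projection and $P_U^\perp=I-P_U$. The $i$th row of $U$ is $U_i$.

For $\mathcal S\subseteq\{1,\dots,n\}^2$, the matrix $B_{\mathcal S}=P_{\mathcal S}B$ is $B$ with its entries outside $\mathcal S$ set to zero. Such matrices form the space $\mathbb R^{\mathcal S}$. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 The Gaussian edge model

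We observe $n\times n$ matrices $A^{(g)}_k$ for $g=1,2$ and $k=1,\dots,m$. Their entries are independent $\mathcal N(\Theta^{(g)}_{ij},\sigma^2)$ variables, with $\sigma$ known. The standardized difference of the sample means is
$$
Y=\sqrt{\frac{m}{2\sigma^2}}\,\big(\bar A^{(1)}-\bar A^{(2)}\big)=\Delta+Z,\qquad \Delta=\sqrt{\frac{m}{2\sigma^2}}\,\big(\Theta^{(1)}-\Theta^{(2)}\big),
$$
where $Z$ is standard Gaussian. We hold $\Theta^{(1)}+\Theta^{(2)}$ at an arbitrary fixed value, so the rest of the data is ancillary and independent of $Y$.

The null hypothesis is $\Delta_{\mathcal S}=0$, for an arbitrary fixed set $\mathcal S$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every such $\Delta$, of any rank. The signal is measured by $\psi(\Delta)=\|\Delta_{\mathcal S}\|^2$, which is proportional to $m$.

### 2.3 Effective degrees of freedom

Let $\Delta=U\Sigma V^\top$ have rank $d\ge1$ and smallest nonzero singular value $s$. The tangent space $\mathcal T$ to the rank $d$ matrices at $\Delta$ is defined by $P_{\mathcal T}^\perp B=P_U^\perp BP_V^\perp$. The *leverage operator* of $\mathcal S$ is
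$$
M=P_{\mathcal S}P_{\mathcal T}P_{\mathcal S}\quad\text{on }\mathbb R^{\mathcal S},
$$
with eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots\ge0$. Each $\mu_i$ is the fraction of the information about one direction of the model that lies in $\mathcal S$.

Suppose for the moment that $\mathcal T$ is known. Let $\widehat\Delta_w$ minimize $w\|(Y-B)_{\mathcal S}\|^2+\|(Y-B)_{-\mathcal S}\|^2$ over $B\in\mathcal T$. The signal shifts the mean of $\langle Y_{\mathcal S},\widehat\Delta_w\rangle$ by $\psi$ for every $w$. When $\psi=0$, the variance of this statistic is $2\nu_w$, where
$$
\nu_w=\frac12\sum_i\frac{\mu_i(1-\mu_i+2w^2\mu_i)}{(1-\mu_i+w\mu_i)^2}.
$$
Direct expansion gives
$$
\nu_w=\nu+\frac{(2w-1)^2}{2}\sum_i\frac{\mu_i^2(1-\mu_i)}{(2-\mu_i)(1-\mu_i+w\mu_i)^2},\qquad \nu=\sum_i\frac{\mu_i}{2-\mu_i}.\tag{1}
$$
Thus $w=1/2$ is always a minimizer, and it is the only one unless every $\mu_i$ is 0 or 1. We call $\nu=\nu(\Delta)$ the *effective degrees of freedom* of $\mathcal S$. It satisfies $\nu\le\operatorname{tr}M\le2\nu$.

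**Remark 1.** The half has a simple interpretation. A valid test can count only the evidence that $\mathcal S$ adds to its complement, and the increment of a quadratic form is its gradient at the midpoint:
$$
\|P_{\mathcal T}Y\|^2-\|P_{\mathcal T}Y_{-\mathcal S}\|^2=2\big\langle Y_{\mathcal S},\,P_{\mathcal T}(Y_{-\mathcal S}+\tfrac12Y_{\mathcal S})\big\rangle .
$$

### 2.4 The weighted test

Substituting an estimate of $\mathcal T$ would create a bias. This matters because, near the null, $\Delta_{\mathcal S}$ may be a small difference of large terms. We correct the bias using a small fraction of the data.

Fix $w\in[0,1]$ and $\epsilon\in(0,1/2)$, and draw independent standard Gaussian matrices $Z',Z''$. Apply to $(Y,Z',Z'')$ an orthogonal $3\times3$ matrix with first column $(\sqrt\epsilon,\sqrt\epsilon,\sqrt{1-2\epsilon})$, and rescale. This standard form of splitting (Rasines and Young, 2023) gives
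$$
Y_1=\Delta+Z_1/\sqrt\epsilon,\qquad Y_2=\Delta+Z_2/\sqrt\epsilon,\qquad Y_3=\Delta+\varsigma Z_3,
$$
where $\varsigma=(1-2\epsilon)^{-1/2}$ and $Z_1,Z_2,Z_3$ are independent standard Gaussian matrices.

**Stage I.** Let $\hat U,\hat V$ contain the singular vectors of $Y_1$ whose singular values exceed $3\sqrt{n/\epsilon}$. Define $\hat{\mathcal T}$ and $\hat M$ from them, and put
$$
\tilde\Delta=Y_2\hat V(\hat U^\top Y_2\hat V)^{-1}\hat U^\top Y_2,
$$
with $\tilde\Delta=0$ if no singular value passes the threshold. This is the generalized Nyström approximation (Nakatsukasa, 2020). It is also the block completion formula of Cai et al. (2016) and MLZ, applied in rotated coordinates.

**Stage II.** Fit $Y_3$ by least squares over $\tilde\Delta+\hat{\mathcal T}$, with weight $w$ on $\mathcal S$ and weight one elsewhere. Write $X=[Y_3]_{\mathcal S}$. By the normal equations, the fitted values on $\mathcal S$ are $b+\Lambda X$, where
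$$
R=\{I-(1-w)\hat M\}^{-1},\qquad \Lambda=wR\hat M,\qquad b=RP_{\mathcal S}\big\{P_{\hat{\mathcal T}}^\perp\tilde\Delta+P_{\hat{\mathcal T}}[Y_3]_{-\mathcal S}\big\}.
$$
A pseudoinverse is used if needed when $w=0$. The statistic is
$$
T_w=\langle X,\,b+\Lambda X\rangle .
$$

The test $\Psi_w$ rejects when $T_w$ exceeds the $1-\alpha$ quantile of its law under $X\sim\mathcal N(0,\varsigma^2I)$, with $(b,\Lambda)$ held fixed. This generalized chi-squared quantile can be computed numerically (Imhof, 1961). If the law is degenerate, we reject with probability $\alpha$. We call $\Psi_{1/2}$ the *half-weight test*.

## 3 Theoretical guarantees

All limits are taken as $n\to\infty$ with $\alpha\in(0,1)$ and $w$ fixed. The quantities $m$, $d$, $\Delta$ and $\mathcal S$ may depend on $n$.

### 3.1 Size and power

**Proposition 1.** For every $n$ and every $\Delta$ with $\Delta_{\mathcal S}=0$, the test $\Psi_w$ rejects with probability exactly $\alpha$.

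This holds because $(b,\Lambda)$ is a function of $Y_1$, $Y_2$ and $[Y_3]_{-\mathcal S}$, which are independent of $X$. For power we use two assumptions.

**Assumption 1.** $\displaystyle\eta:=\frac{d}{s^2}\Big(n+\frac{|\mathcal S|}{1+\nu}\Big)\to0$.

**Assumption 2.** $\mu_1/(1+\nu)\to0$.

Assumption 1 reduces to $s^2/(dn)\to\infty$ if $|\mathcal S|=O(n)$, or if the average leverage $\operatorname{tr}M/|\mathcal S|$ is at least of order $1/n$. For fixed rank this is the spiked singular value condition of MLZ. We need no bound on the coherence or the condition number. Assumption 2 holds whenever $\nu\to\infty$ or $\mu_1\to0$.

**Proposition 2.** Let $\Delta$ satisfy Assumptions 1 and 2, and let $\epsilon\to0$ with $\eta/\epsilon^2\to0$. If $w=0$, suppose also that $\limsup\mu_1<1$. Then
$$
\mathbb E_\Delta\Psi_w=\Phi\Big(\frac{\psi}{\sqrt{\psi+2\nu_w}}-z_\alpha\Big)+o(1),
$$
where $\psi=\psi(\Delta)$ and $0/0=0$.

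The condition on $\epsilon$ is met by $\epsilon=1/\log n$ whenever $\eta=o(\log^{-2}n)$.

### 3.2 Optimality of the half-weight test

Testing $\Delta$ against the null $\Delta_{-\mathcal S}$ shows that no level $\alpha$ test has power above $\Phi(\sqrt\psi-z_\alpha)$. Proposition 2 attains this bound when $\nu\to0$. We now show that the loss for larger $\nu$ is unavoidable.

**Assumption 3.** The matrix $\Delta_0$ has rank $d$, vanishes on $\mathcal S$, and satisfies Assumptions 1 and 2. The sequence $\nu=\nu(\Delta_0)$ is bounded away from zero. The signal level $\psi$ is a sequence with $\psi/\sqrt\nu$ bounded away from zero and infinity.

Put $\omega=\psi/\sqrt{\psi+2\nu}$. For a tolerance $\rho_n\to0$, let $\mathcal A_n$ be the set of rank $d$ matrices $\Delta$ with
$$
\|\Delta-\Delta_0\|\le\rho_n\,s(\Delta_0),\qquad |\psi(\Delta)/\psi-1|\le\rho_n,\qquad|\nu(\Delta)/\nu-1|\le\rho_n .
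$$

**Proposition 3.** Suppose Assumption 3 holds, $\rho_n\to0$ slowly enough, and $\epsilon$ is as in Proposition 2.

(a) With the supremum taken over all level $\alpha$ tests, including those that know $\Delta_0$,
$$
\sup_\Psi\inf_{\Delta\in\mathcal A_n}\mathbb E_\Delta\Psi=\Phi(\omega-z_\alpha)+o(1).
$$
The half-weight test attains this value.

(b) There are priors $\pi_n$ with $\pi_n(\mathcal A_n)\to1$ such that every sequence of level $\alpha$ tests attaining this value satisfies $\int\mathbb E_\Delta|\Psi-\Psi_{1/2}|\,d\pi_n\to0$.

Part (b) says that, on the hardest alternatives, every asymptotically minimax test makes the same decisions as the half-weight test.

### 3.3 Held-out projection tests

A *held-out projection test* uses the edges in $-\mathcal S$ to choose an orthogonal projection $\Pi$ on $\mathbb R^{\mathcal S}$, of any rank $k\ge1$. It rejects when $\|\Pi Y_{\mathcal S}\|^2>\chi^2_{k,1-\alpha}$. The projection need not have Kronecker form. Using the eigenvalues at $\Delta_0$, define
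$$
\lambda_i=\frac{\mu_i}{2-\mu_i},\qquad q=\frac{\sum_i\lambda_i^2}{\sum_i\lambda_i}\in[0,1].
$$

**Proposition 4.** In the setting of Proposition 3, every held-out projection test satisfies
$$
\inf_{\Delta\in\mathcal A_n}\mathbb E_\Delta\Psi\le\max\Big\{\mathbb P\big(|\mathcal N(\sqrt{1-q}\,\omega,1)|>z_{\alpha/2}\big),\ \Phi(\sqrt q\,\omega-z_\alpha)\Big\}+o(1).
$$
If $k$ is bounded by a deterministic sequence that is $o(\nu)$, the second term can be omitted. The same bounds hold for the $F$-calibrated tests G and G-P of MLZ.

The total information $\omega^2$ thus consists of a linear part $(1-q)\omega^2$ and a quadratic part $q\omega^2$. A low-dimensional projection can use only the first, and a high-dimensional projection only the second. If $\limsup q<1$, every held-out projection test stays a fixed distance below the optimal power.

## 4 Examples

For a rectangle $\mathcal S=\mathcal I\times\mathcal J$ of size $r\times c$, let $U_{\mathcal I}$ and $V_{\mathcal J}$ collect the corresponding rows of $U$ and $V$. Then $(I-M)B=(I-U_{\mathcal I}U_{\mathcal I}^\top)B(I-V_{\mathcal J}V_{\mathcal J}^\top)$. The eigenvalues of $M$ are therefore $1-(1-a_k)(1-a'_l)$, where $a_1,\dots,a_r$ and $a'_1,\dots,a'_c$ are those of $U_{\mathcal I}U_{\mathcal I}^\top$ and $V_{\mathcal J}V_{\mathcal J}^\top$.

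Take a rank one null with $U=n^{-1/2}\mathbf 1_n$ and $V_{\mathcal J}=0$. Let $r=an$ with $a\in(0,1)$ fixed, $c\to\infty$ and $s^2/n\to\infty$. The only nonzero eigenvalue of $M$ is $a$, with multiplicity $c$. Assumptions 1 and 2 hold, and
$$
\nu=\frac{ca}{2-a},\qquad\nu_0=\frac{ca}{2(1-a)},\qquad\nu_1=\frac{ca(1+a)}2,\qquad q=\frac a{2-a}.
$$
On $\mathcal A_n$ the eigenvalues move by $o(1)$ and $\nu$ moves by $o(c)$, so these values of $\nu_w$ persist to first order.

Table 1 gives the asymptotic factor by which $\psi$, or equivalently the number of networks, must grow to match the half-weight test. The entries are computed from Propositions 2 and 4.

| $a$ | $\nu/c$ | $w=1$ | $w=0$ | Any held-out projection test |
|---|---|---|---|---|
| 1/5 | 0.11 | 1.04 | 1.06 | $\ge1.06$ |
| 1/2 | 0.33 | 1.06 | 1.22 | $\ge1.22$ |
| 2/3 | 0.50 | 1.05 | 1.41 | $\ge1.41$ |
| 9/10 | 0.82 | 1.02 | 2.35 | $\ge1.10$ |

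*Table 1. The last three columns are $\sqrt{\nu_1/\nu}$, $\sqrt{\nu_0/\nu}$ and $\max(q,1-q)^{-1/2}$.*

At $a=2/3$, every held-out projection test loses a factor of at least $\sqrt2$. For projections of bounded dimension the factor is at least $(1-q)^{-1/2}$, which is unbounded as $a\to1$. Too much weight costs far less than too little: for every hypothesis set, $\nu_1\le\frac98\nu$, because $(1+\mu)(2-\mu)\le9/4$.

If instead $\mathcal S$ consists of $r$ whole rows, then at a null $M$ is a projection of rank $rd$, so $\nu=rd$ and $q=1$. With $\mathcal T$ known, the half-weight statistic then reduces to the row-space projection statistic that MLZ propose for a row.

## 5 Discussion and future work

For low-rank Gaussian networks satisfying our assumptions, the optimal local power of a mesoscale test is determined by the signal on $\mathcal S$ and by $\nu=\operatorname{tr}\{M(2I-M)^{-1}\}$. It is reached by letting the tested edges take part in learning with half weight. By (1), the weight matters little when all leverage eigenvalues are small. It matters when $\mathcal S$ covers a substantial part, but not all, of the connections of many nodes.

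We have not determined the exact optimal power when $\nu$ stays bounded and $\mu_1$ does not vanish, as for a single row. The same is true when Assumption 1 fails, in particular when $s$ is of order $\sqrt n$. Our proofs also use directed edges and Gaussian noise with a known common variance. Identity (1) holds for any subspace $\mathcal T$, so we expect the half weight to remain optimal for undirected networks, binary edges and other smooth latent space models. We have not proved this.

## Appendix: Technical proofs

Constants $C$ do not depend on $n$. We use four standard facts.

- A standard Gaussian $n\times n$ matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.
- If $\Delta$ has rank $d$, the sines of the principal angles between its singular subspaces and the leading $d$-dimensional ones of $\Delta+N$ are at most $2\|N\|_{\rm op}/s$ (Wedin, 1972).
- Ordered singular values satisfy $\sum_i\{s_i(B)-s_i(B')\}^2\le\|B-B'\|^2$ (Mirsky, 1960).
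- If $p_0$ is a Gaussian density with covariance $\Xi$, then $\mathrm{KL}(p\,\|\,p_0)\le\frac12\int\|\Xi^{1/2}\nabla\log(p/p_0)\|^2p$ (Gross, 1975).

### A.1 Two preliminary lemmas

**Lemma 1.** Let $z$ be standard Gaussian, $\Lambda$ symmetric, and $v=\|b\|^2+2\|\Lambda\|^2$. Then $\langle z,b\rangle+\langle z,\Lambda z\rangle-\operatorname{tr}\Lambda$ has mean zero and variance $v$. After division by $\sqrt v$, it converges in law to $\mathcal N(0,1)$ along any sequence with $\|\Lambda\|_{\rm op}^2/v\to0$.

*Proof.* Diagonalize $\Lambda$, with eigenvalues $l_i$. The log characteristic function at $x$ is
$$
\sum_i\Big\{-\tfrac12\log(1-2\mathrm ixl_i)-\mathrm ixl_i-\frac{x^2b_i^2}{2(1-2\mathrm ixl_i)}\Big\}=-\frac{x^2v}2\big\{1+O(|x|\,\|\Lambda\|_{\rm op})\big\}.
$$
Replace $x$ by $x/\sqrt v$. ∎

**Lemma 2.** Let $\|E\|_{\rm op},\|F\|_{\rm op}\le\delta\le1/2$, and let $U',V'$ be orthonormal bases for the columns of $U+E$ and $V+F$. Define $M'$ and $\nu_w'$ from them, and put
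$$
\mathcal D=\sum_{(i,j)\in\mathcal S}\big\{\|(P_{U'}-P_U)e_i\|^2+\|(P_{V'}-P_V)e_j\|^2\big\}.
$$
Then
$$
\|M'-M\|_{\rm op}\le C\delta,\qquad\mathcal D\le C\delta^2\nu+C\sum_{(i,j)\in\mathcal S}(\|E_i\|^2+\|F_j\|^2),\qquad|\sqrt{\nu'_w}-\sqrt{\nu_w}|\le C\sqrt{\mathcal D}.
$$
For $w=0$, the last bound assumes that $\mu_1$ and $\mu_1'$ are bounded away from one.

*Proof.* The matrix $G=(U+E)\{(U+E)^\top(U+E)\}^{-1}$ satisfies $\|G\|_{\rm op}\le2$ and $\|G-U\|_{\rm op}\le C\delta$. Also $P_{U'}-P_U=(G-U)U^\top+GE^\top$. Hence
$$
\|P_{U'}-P_U\|_{\rm op}\le C\delta,\qquad\|(P_{U'}-P_U)e_i\|\le C\delta\|U_i\|+2\|E_i\|,
$$
and likewise for $V$. The first claim follows from the formula for $P_{\mathcal T}^\perp$.

The diagonal entry of $M$ at $(i,j)$ is $1-(1-\|U_i\|^2)(1-\|V_j\|^2)\ge\max(\|U_i\|^2,\|V_j\|^2)$. Since $\operatorname{tr}M\le2\nu$, the second claim follows.

Applying $P_{\mathcal T'}-P_{\mathcal T}$ to each $e_ie_j^\top$ gives $\|(P_{\mathcal T'}-P_{\mathcal T})P_{\mathcal S}\|^2\le2\mathcal D$. The singular values of $P_{\mathcal T}P_{\mathcal S}$ are $\sqrt{\mu_i}$, so Mirsky's inequality gives $\sum_i(\sqrt{\mu_i'}-\sqrt{\mu_i})^2\le2\mathcal D$. Finally, $\sqrt{\nu_w}$ is the Euclidean norm of the vector $(g(\sqrt{\mu_i}))_i$, where
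$$
g(x)=\frac{x\sqrt{(1-x^2+2w^2x^2)/2}}{1-x^2+wx^2}
$$
is Lipschitz on the relevant range. This gives the third claim. ∎

### A.2 Proof of Proposition 2

Hats denote quantities computed from $\hat M$. Under the hypotheses, $\nu\le\nu_w\le C\nu$. The error left by Stage I is
$$
\zeta=P_{\mathcal S}P_{\hat{\mathcal T}}^\perp(\tilde\Delta-\Delta).
$$

**Lemma 3.** We have $\hat\mu_1=\mu_1+o_{\mathbb P}(1)$, $\hat\nu_w=\nu_w+o_{\mathbb P}(1+\nu)$ and $\|\zeta\|^2=o_{\mathbb P}(1+\nu)$. Moreover $\langle a,\zeta\rangle=o_{\mathbb P}(1)$ for any unit vector $a$ that depends only on $Y_1$.

*Proof.* Put $\delta=\sqrt{n/\epsilon}/s$, so that $d\delta^2\le\eta/\epsilon\to0$. Work on the event $\mathcal E=\{\|Z_1\|_{\rm op}\le3\sqrt n\}$ with $n$ large. By Weyl's inequality, exactly $d$ singular values pass the threshold. By Wedin's bound, $\hat U$ spans the columns of $U+E$, where $E=P_U^\perp\hat U(U^\top\hat U)^{-1}$ and $\|E\|_{\rm op}\le C\delta$.

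The law of $E\mathbb 1_{\mathcal E}$ is invariant under left multiplication by orthogonal matrices that fix $U$. Thus $\mathbb E(EE^\top\mathbb 1_{\mathcal E})$ is a multiple of $P_U^\perp$, with trace at most $C\delta^2\min(d,n-d)$. It follows that
$$
\mathbb E(\|E_i\|^2\mathbb 1_{\mathcal E})\le Cd\delta^2/n=Cd/(\epsilon s^2).
$$
The same holds for $\hat V$. Lemma 2 now gives
$$
\mathcal D=O_{\mathbb P}\{(1+\nu)\eta/\epsilon\},\tag{2}
$$
and with it the first two claims.

Next write matrices in the bases $(\hat U,\hat U_\perp)$ and $(\hat V,\hat V_\perp)$:
$$
\Delta=\begin{pmatrix}D&DL'\\LD&LDL'\end{pmatrix},\qquad Y_2-\Delta=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix}.
$$
Here $L=\hat U_\perp^\top U(\hat U^\top U)^{-1}$ and $L'=(V^\top\hat V)^{-1}V^\top\hat V_\perp$ have operator norms at most $C\delta$, and the singular values of $D$ are at least $s/2$. Given $Y_1$, the noise blocks have independent $\mathcal N(0,1/\epsilon)$ entries.

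Let $\tilde D=D+N_{11}$. With probability tending to one, $\|N_{11}\|_{\rm op}\le s/4$. Then $\|\tilde D^{-1}\|_{\rm op}\le4/s$, and both $D\tilde D^{-1}$ and $\tilde D^{-1}D$ have operator norm at most 2. We have $\zeta=[\hat U_\perp B\hat V_\perp^\top]_{\mathcal S}$, where
$$
\begin{aligned}
B&=(LD+N_{21})\tilde D^{-1}(DL'+N_{12})-LDL'\\
&=-LN_{11}\tilde D^{-1}DL'+LD\tilde D^{-1}N_{12}+N_{21}\tilde D^{-1}DL'+N_{21}\tilde D^{-1}N_{12}.
\end{aligned}
$$

The first term has norm $O_{\mathbb P}(d\delta^2/\sqrt\epsilon)=o_{\mathbb P}(1)$. Given $Y_1$ and $N_{11}$, the other three have mean zero. Their inner products with a fixed unit matrix have variances at most $C\delta^2/\epsilon$, $C\delta^2/\epsilon$ and $Cd/(\epsilon s)^2$. Each is $O(\eta/\epsilon^2)$, which proves the claim about $\langle a,\zeta\rangle$.

It remains to bound $\|\zeta\|^2$. The fourth term contributes at most $Cd|\mathcal S|/(\epsilon s)^2=o(1+\nu)$ in conditional expectation. For the second term, note that $\hat U_\perp L=(P_U-P_{\hat U})U(\hat U^\top U)^{-1}$. Its $(i,j)$ entry in the original coordinates therefore has conditional variance at most $C\|(P_{\hat U}-P_U)e_i\|^2/\epsilon$. The third term is symmetric. Together these two contribute at most $C\mathcal D/\epsilon$, which is $o_{\mathbb P}(1+\nu)$ by (2). ∎

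*Proof of Proposition 2.* Write $\theta=\Delta_{\mathcal S}$ and $X=\theta+\varsigma z$. We have $0\preceq\Lambda\preceq\hat M$ and $R(I-\hat M)=I-\Lambda$, with $\|R\|_{\rm op}\le C$, on an event of probability tending to one. Since
$$
P_{\mathcal S}P_{\hat{\mathcal T}}\Delta_{-\mathcal S}=(I-\hat M)\theta-P_{\mathcal S}P_{\hat{\mathcal T}}^\perp\Delta,
$$
we obtain
$$
b=(I-\Lambda)\theta+R(\xi+\zeta),\qquad \xi=\varsigma P_{\mathcal S}P_{\hat{\mathcal T}}[Z_3]_{-\mathcal S}.\tag{3}
$$
Given $Y_1$, the vector $\xi$ is $\mathcal N(0,\varsigma^2\hat M(I-\hat M))$.

Let $T^0=\varsigma\langle z,b\rangle+\varsigma^2\langle z,\Lambda z\rangle$. Given $(b,\Lambda)$, this has the law used for calibration. Its conditional variance is $v=\varsigma^2\|b\|^2+2\varsigma^4\|\Lambda\|^2$. By (3) and Lemma 3,
$$
T_w-T^0=\psi+\langle R\theta,\xi+\zeta\rangle+2\varsigma\langle z,\Lambda\theta\rangle=\psi+\sqrt\psi\,\{O_{\mathbb P}(\sqrt{\mu_1})+o_{\mathbb P}(1)\},\tag{4}
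$$
and $v=O_{\mathbb P}(1+\psi+\nu)$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\psi\to0$.* The law of $Y$ is within total variation $\sqrt\psi$ of the null with mean $\Delta_{-\mathcal S}$. The power and the stated formula both tend to $\alpha$.

*Case 2: $\psi/\sqrt{1+\nu}\to\infty$.* By Chebyshev's inequality, $T^0$ is within $O_{\mathbb P}(\sqrt v)=o_{\mathbb P}(\psi)$ of the critical value. By (4), the power tends to one, as does the formula.

*Case 3: $\psi$ is bounded away from zero and $\psi=O(\sqrt{1+\nu})$.* Assumption 2 gives $\hat\mu_1\le\sqrt{\hat\mu_1}=o_{\mathbb P}(\sqrt{1+\nu})$, so $\hat\mu_1\psi=o_{\mathbb P}(1+\nu)$. Hence
$$
T_w-T^0=\psi+o_{\mathbb P}(\sqrt{1+\nu}),\qquad\|(I-\Lambda)\theta\|^2=\psi+o_{\mathbb P}(1+\nu).
$$
Given $Y_1$, the variable $\|(I-\Lambda)\theta+R\xi\|^2$ has mean $\|(I-\Lambda)\theta\|^2+\varsigma^2\operatorname{tr}\{R^2\hat M(I-\hat M)\}$. Its variance is at most $C\hat\mu_1(\psi+\hat\nu_w)=o_{\mathbb P}\{(1+\nu)^2\}$. Moreover
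$$
\operatorname{tr}\{R^2\hat M(I-\hat M)\}+2\|\Lambda\|^2=2\hat\nu_w .
$$
With Lemma 3 and $\varsigma\to1$, this yields $v=(\psi+2\nu_w)\{1+o_{\mathbb P}(1)\}$. In particular $\|\Lambda\|^2_{\rm op}/v\to0$ in probability.

By Lemma 1, the conditionally standardized $T^0$ is asymptotically $\mathcal N(0,1)$, and the standardized critical value tends to $z_\alpha$. Since $(T_w-T^0)/\sqrt v=\psi/\sqrt{\psi+2\nu_w}+o_{\mathbb P}(1)$, the result follows. ∎

### A.3 The least favorable prior

From now on Assumption 3 holds, and $U,\Sigma,V,s,\mathcal T,\mu_i,\eta$ refer to $\Delta_0$. The operator $K=P_{\mathcal T}P_{\mathcal S}P_{\mathcal T}$ on $\mathcal T$ has the same nonzero eigenvalues as $M$. Put $t=\psi/\nu$, so that
$$
t=O(1),\qquad t^2(1+\nu)=O(1),\qquad t\mu_1\to0.\tag{5}
$$

Draw $H\sim\mathcal N(0,\Gamma)$ on $\mathcal T$, where $\Gamma=t(2I-K)^{-1}\preceq tI$. With $H_1=HV$ and $H_2=P_V^\perp H^\top U$, we have the orthogonal decomposition $H=H_1V^\top+UH_2^\top$. Let $Q=Q(H)=H_1\Sigma^{-1}H_2^\top$. The prior $\pi_n$ is the law of
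$$
\Delta=\Delta_0+H+Q=(U+H_1\Sigma^{-1})\,\Sigma\,(V+H_2\Sigma^{-1})^\top .
$$

**Lemma 4.** Let $\dot Q$ be the derivative of $Q$ at $H$. Uniformly over unit matrices $B$ and unit $H'\in\mathcal T$,
$$
\mathbb E\|Q_{\mathcal S}\|^2=O(\eta),\qquad\mathbb E\langle B,Q\rangle^2=O(\eta),\qquad\mathbb E\|\dot QH'\|^2=O(\eta).
$$
If $\rho_n\to0$ slowly enough, then $\pi_n(\mathcal A_n)\to1$.

*Proof.* The form $\langle B,Q\rangle$ is bilinear in $(H_1,H_2)$. It therefore equals $\langle H,NH\rangle$ for a symmetric operator $N$ with $\operatorname{tr}N=0$ and $\|N\|^2\le d/(2s^2)$. Its variance is $2\|\Gamma^{1/2}N\Gamma^{1/2}\|^2\le t^2d/s^2$.

Its mean is $\operatorname{tr}\{(\Gamma-\frac t2I)N\}$. Since $\|\Gamma-\frac t2I\|^2=\frac{t^2}4\sum_i\lambda_i^2\le t^2\nu/4$, we get $\|\mathbb EQ\|^2\le t^2\nu d/s^2$. Therefore
$$
\mathbb E\|Q_{\mathcal S}\|^2\le t^2d(|\mathcal S|+\nu)/s^2,\qquad\mathbb E\langle B,Q\rangle^2\le t^2d(1+\nu)/s^2 ,
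$$
and both are $O(\eta)$ by (5).

Next, $\dot QH'=H_1'\Sigma^{-1}H_2^\top+H_1\Sigma^{-1}H_2'^\top$, and $\mathbb EH_l^\top H_l\preceq ntI$ for $l=1,2$. This gives $\mathbb E\|\dot QH'\|^2\le2nt/s^2=O(\eta)$.

For the last claim, $\mathbb E\|H\|^2\le2ndt=o(s^2)$ and $\|Q\|\le\|H\|^2/s$. So $\|\Delta-\Delta_0\|=o_{\mathbb P}(s)$, and $\Delta$ has rank $d$ with probability tending to one. Each $H_l\Sigma^{-1}$ has norm $o_{\mathbb P}(1)$, and its rows have expected squared norm at most $td/s^2$. Lemma 2 then gives $\nu(\Delta)/\nu\to1$ in probability.

Finally, $\|H_{\mathcal S}\|^2$ has mean $t\nu=\psi$ and variance $2t^2\sum_i\lambda_i^2\le2\psi^2\mu_1/\nu=o(\psi^2)$. Since $\|Q_{\mathcal S}\|=o_{\mathbb P}(1)$, we obtain $\psi(\Delta)/\psi\to1$ in probability. ∎

The quadratic term $Q$ need not be small outside $\mathcal S$. The next lemma shows that it nevertheless has a negligible effect on the law of the tested edges given the others. Let $W=[Y-\Delta_0]_{-\mathcal S}$, and define
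$$
\Gamma_1=(\Gamma^{-1}+I-K)^{-1},\qquad G=P_{\mathcal S}\Gamma_1,\qquad u=GP_{\mathcal T}W,\qquad\Omega=GP_{\mathcal T}P_{\mathcal S}.
$$
Let $\mathbb P_1$ be the law under which $W$ has its marginal distribution under $\pi_n$ and $Y_{\mathcal S}\mid W\sim\mathcal N(u,I+\Omega)$.

**Lemma 5.** The law of $(Y_{\mathcal S},W)$ under $\pi_n$ is within total variation $o(1)$ of $\mathbb P_1$. Moreover,
$$
\|\Omega\|_{\rm op}\le t\mu_1\to0,\qquad\tfrac12\|\Omega\|^2=q\omega^2+o(1),\qquad\|u\|^2=(1-q)\omega^2+o_{\mathbb P}(1).
$$

*Proof.* Conditioning on $H$ shows that replacing $Y_{\mathcal S}$ by $X'=H_{\mathcal S}+Z_{\mathcal S}$ changes the joint law by at most $\mathbb E\|Q_{\mathcal S}\|=o(1)$. The density of $(H,X',W)$ is
$$
p(h,x,y)\propto\exp\Big\{-\tfrac12\langle h,\Gamma^{-1}h\rangle-\tfrac12\|x-h_{\mathcal S}\|^2-\tfrac12\|y-[h+Q(h)]_{-\mathcal S}\|^2\Big\}.
$$
At the random point, $\nabla_x\log p=-Z_{\mathcal S}$ and
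$$
\begin{aligned}
\nabla_h\log p&=-\Gamma^{-1}H+P_{\mathcal T}Z+\dot Q^*Z_{-\mathcal S}\\
&=-\Gamma_1^{-1}H+P_{\mathcal T}W+P_{\mathcal T}Z_{\mathcal S}+J,
\end{aligned}
$$
where $J=\dot Q^*Z_{-\mathcal S}-P_{\mathcal T}Q_{-\mathcal S}$. Applying $G$ gives
$$
G\nabla_h\log p=-(X'-u)+(I+\Omega)Z_{\mathcal S}+GJ.
$$

The density has Gaussian decay in $h$, so the left side has conditional mean zero given $(X',W)$. Also $\nabla_x\log p(X'\mid W)=-\mathbb E(Z_{\mathcal S}\mid X',W)$. Hence
$$
\nabla_x\log p(X'\mid W)+(I+\Omega)^{-1}(X'-u)=(I+\Omega)^{-1}\mathbb E(GJ\mid X',W).
$$
The left side is the gradient of the log density ratio with respect to $\mathcal N(u,I+\Omega)$. The log-Sobolev and Jensen inequalities give
$$
\mathbb E\,\mathrm{KL}\big\{p(\cdot\mid W)\,\|\,\mathcal N(u,I+\Omega)\big\}\le\tfrac12\mathbb E\|GJ\|^2 .
$$

By Lemma 4 and the independence of $Z$ and $H$, we have $\mathbb E\langle H',J\rangle^2=O(\eta)$ uniformly over unit $H'\in\mathcal T$. Also $\|G\|^2\le t^2\operatorname{tr}K=O(1)$. So $\mathbb E\|GJ\|^2=O(\eta)$, and Pinsker's inequality proves the first claim.

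For the remaining claims put $\kappa_i=1+t(1-\lambda_i)/2$. By (5), this equals $1+t/2+o(1)$ uniformly in $i$. The eigenvalues of $\Omega$ are $t\lambda_i/\kappa_i$. Since $\omega^2=t^2\nu/(2+t)$ and $qt\le\mu_1t\to0$,
$$
\tfrac12\|\Omega\|^2=\frac{q\omega^2}{1+t/2}+o(1)=q\omega^2+o(1).
$$

Finally, $u=u_0+GP_{\mathcal T}Q_{-\mathcal S}$, where the last term has norm $o_{\mathbb P}(1)$ by Lemma 4. The vector $u_0=G\{(I-K)H+P_{\mathcal T}Z_{-\mathcal S}\}$ is centered Gaussian, with covariance eigenvalues $t^2\lambda_i(1-\lambda_i)/(2\kappa_i)$. Their maximum tends to zero and their sum is $(1-q)\omega^2+o(1)$. So $\|u_0\|^2$ concentrates at this value. ∎

### A.4 Proof of Proposition 3

By Wedin's bound and Lemma 2, every sequence of matrices in $\mathcal A_n$ satisfies Assumptions 1 and 2, with $\eta(\Delta)/\eta\to1$. Proposition 2 then shows that $\Psi_{1/2}$ has power $\Phi(\omega-z_\alpha)+o(1)$ uniformly on $\mathcal A_n$.

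For the converse, let $\mathbb P_0$ be the law under which $W$ keeps its marginal distribution and $Y_{\mathcal S}\sim\mathcal N(0,I)$ independently. This is the mixture, over $\Delta\sim\pi_n$, of the null models with mean $\Delta_{-\mathcal S}$. Every level $\alpha$ test therefore has $\mathbb E_0\Psi\le\alpha$. Ancillary data and auxiliary randomness have the same law under $\mathbb P_0$ and $\mathbb P_1$.

The likelihood ratio $\mathcal L=d\mathbb P_1/d\mathbb P_0$ satisfies
$$
\log\mathcal L=\tfrac12\langle Y_{\mathcal S},\Omega(I+\Omega)^{-1}Y_{\mathcal S}\rangle+\langle Y_{\mathcal S}-\tfrac12u,(I+\Omega)^{-1}u\rangle-\tfrac12\log\det(I+\Omega).
$$
By Lemma 5, its conditional mean under $\mathbb P_0$ given $W$ is $-\omega^2/2+o_{\mathbb P}(1)$, and its conditional variance is $\omega^2+o_{\mathbb P}(1)$. Pass to a subsequence along which $\omega$ converges. The limit lies in $(0,\infty)$ by Assumption 3. By Lemma 1, $\log\mathcal L$ is asymptotically $\mathcal N(-\omega^2/2,\omega^2)$ under $\mathbb P_0$. By Le Cam's first and third lemmas, $\mathbb P_1$ is contiguous to $\mathbb P_0$, and $\log\mathcal L$ is asymptotically $\mathcal N(\omega^2/2,\omega^2)$ under $\mathbb P_1$.

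Let $\tau=\exp(\omega z_\alpha-\omega^2/2)$ and $\Psi^*=\mathbb 1\{\mathcal L>\tau\}$. Then $\mathbb E_0\Psi^*\to\alpha$, and for any level $\alpha$ test,
$$
0\le\mathbb E_0\big(|\Psi^*-\Psi|\,|\mathcal L-\tau|\big)=\mathbb E_0\big\{(\Psi^*-\Psi)(\mathcal L-\tau)\big\}\le\Phi(\omega-z_\alpha)-\mathbb E_1\Psi+o(1).\tag{6}
$$
Lemmas 4 and 5 give $\inf_{\mathcal A_n}\mathbb E_\Delta\Psi\le\mathbb E_1\Psi+o(1)$. Together with (6), this proves (a).

If $\Psi$ attains the bound, the right side of (6) tends to zero. The limit law of $\mathcal L$ has no atom at $\tau$, so $\mathbb E_0|\Psi^*-\Psi|\to0$. By contiguity and Lemma 5, the same holds under $\pi_n$. Applying this to both $\Psi$ and $\Psi_{1/2}$ proves (b). ∎

### A.5 Proof of Proposition 4

As above, it suffices to bound $\mathbb E_1\Psi$. Condition on all edges in $-\mathcal S$. Then $\Pi$ and $u$ are fixed, and
$$
\Pi Y_{\mathcal S}\sim\mathcal N(\Pi u,\ \Pi+\Pi\Omega\Pi).
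$$
By Lemma 5, it is enough to prove the bound for arbitrary deterministic sequences $(\Pi,u)$ with $\|u\|^2=(1-q)\omega^2+o(1)$. Passing to a subsequence, either $k$ is constant or $k\to\infty$.

Suppose $k$ is constant. Since $\|\Omega\|_{\rm op}\to0$, the statistic is within total variation $o(1)$ of $\chi^2_k(\|\Pi u\|^2)$. This is the sum of $\chi^2_1(\|\Pi u\|^2)$ and an independent central term. By the monotone likelihood ratio property, the power is at most that of the $\chi^2_1$ test with non-centrality $\|u\|^2$, up to $o(1)$. This is the first term of the bound.

Suppose $k\to\infty$. The statistic has mean $k+\operatorname{tr}(\Pi\Omega)+O(1)$ and variance $2k\{1+o(1)\}$, and it is asymptotically normal by Lemma 1. The critical value is $k+\sqrt{2k}\{z_\alpha+o(1)\}$. The power is therefore
$$
\Phi\Big\{\frac{\operatorname{tr}(\Pi\Omega)}{\sqrt{2k}}-z_\alpha\Big\}+o(1).
$$
By the Cauchy–Schwarz inequality, $\operatorname{tr}(\Pi\Omega)/\sqrt{2k}\le\|\Omega\|/\sqrt2=\sqrt q\,\omega+o(1)$. This is the second term. If $k=o(\nu)$, then $\operatorname{tr}(\Pi\Omega)/\sqrt{2k}\le t\sqrt k\to0$, and the power tends to $\alpha$.

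Finally, fix $\Delta$ and the held-out edges. The test G-P of MLZ divides $\|\Pi Y_{\mathcal S}\|^2$ by an independent central chi-squared variable. By the monotone likelihood ratio property, its power is at most that of the chi-squared test with the same projection. Their test G has an independent non-central denominator, which can only lower the power further. ∎
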